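\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\res}{\mathrm{res}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Karcher Means and Strongly Convex Sums on Hadamard Manifolds of Fixed Dimension in $\tilde O(\zeta^{2/3})$ Proximal Passes, with a Matching Lower Bound for Geodesic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a variable-metric algorithm, without linesearch, for minimizing a finite sum of strongly convex functions on an $n$-dimensional Hadamard manifold with curvature bounded below. It requires the proximal maps of the summands and a Lipschitz bound on a ball, but no smoothness. It converges linearly and takes $\tilde O(n^2\zeta^{2/3})$ passes over the data, where $\zeta$ measures the size of the problem in units of the curvature. For the Karcher mean, $\zeta$ is the usual product of diameter and square root of curvature, and the known bounds for gradient and momentum methods are at least linear in $\zeta$. We also show that the exponent $2/3$ is optimal, already for three points in dimension four, among algorithms that reach new points along geodesics starting from the data. These algorithms may be randomized and may use derivatives of all orders. In this model, for fixed $n\ge4$, the complexity of computing the mean of three points to relative accuracy $\varepsilon$ is $\min\{\varepsilon^{-2},\zeta^{2/3}\}$, up to logarithmic factors in $\zeta/\varepsilon$.
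\end{abstract}

\section{Introduction}

Averaging is among the most basic tasks for data on a manifold, and the Karcher mean has become a standard test problem for Riemannian optimization. On a Hadamard manifold its objective is $1$-strongly convex. Its smoothness constant is of order $\zeta\asymp1+D\sqrt{|c|}$, where $D$ is the diameter of the data and $c$ is a lower bound on the curvature. All of the ill-conditioning therefore comes from the geometry.

Roychowdhury \cite{roy} proposed a variance-reduced Riemannian L-BFGS method with constant stepsizes, and found that it outperforms Riemannian SVRG \cite{rsvrg} on this problem. The analysis of the strongly convex case in \cite{roy} makes no curvature assumption, but it involves the smoothness constant, so for the Karcher mean the curvature returns. This suggests the question that we study: how much of the dependence on $\zeta$ can a variable-metric method remove?

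Two kinds of guarantees are available. Methods that repeatedly move toward one data point need $O(\varepsilon^{-2})$ steps or passes for relative accuracy $\varepsilon$, whatever the curvature \cite{sturm,limpalfia}; see also \cite{bacak}. Gradient descent needs $O(\zeta\log(1/\varepsilon))$ passes. The bounds for accelerated methods \cite{ahnsra,kimyang,mrp} carry geometric penalties that cancel the square root of the condition number. Interior-point methods recover the same order on hyperbolic space \cite{hnw}. The curvature-free methods for sums in \cite{ck} assume an oracle for the Karcher mean. We know of no published bound for general Hadamard manifolds that is both sublinear in $\zeta$ and polylogarithmic in $1/\varepsilon$.

There is also a barrier. For general smooth, strongly convex functions with condition number of order $\zeta$, deterministic first-order methods need $\Omega(\zeta/\log\zeta)$ queries, even on the hyperbolic plane \cite{hm,cb}. See \cite{c26,wu} for recent results on Lipschitz functions. A sublinear bound must therefore use more than the gradients of a generic objective. We use proximal steps on the summands, which for the Karcher mean are simply moves toward the data points.

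\medskip\noindent{\bf Contributions:} We prove the following.

\textbf{1.} Consider a $(1-\lambda)$-contraction on an $n$-dimensional Hadamard manifold with curvature at least $-1$. A bound $R$ on the distance to its fixed point can be reduced by a constant factor with $\tilde O(n^2(1+(R^2/\lambda)^{1/3}))$ evaluations. No bound on derivatives of the curvature is needed.

\textbf{2.} Applied to a pass of proximal steps, this minimizes sums of strongly convex functions that are Lipschitz on a suitable ball. In particular it computes Karcher means in $\tilde O(n^2\zeta^{2/3})$ passes (Proposition~\ref{prop:up}).

\textbf{3.} In the geodesic oracle model of \S\ref{sec:model}, the exponent $2/3$ cannot be improved in any dimension $n\ge4$ (Proposition~\ref{prop:low}).

The two bounds match, up to logarithms, in $\zeta$ and $\varepsilon$. We do not claim that the dependence on the dimension or on the number of summands is optimal.

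\section{Preliminaries}

\subsection{Riemannian geometry}
A Hadamard manifold $\M$ is complete, simply connected and of nonpositive sectional curvature. Any two points are joined by a unique geodesic. We write $d$ for the distance, $B(x,r)$ for closed balls, and $x\#_ty=\Exp_x(t\,\Exp_x^{-1}y)$. We use two standard inequalities \cite{sturm,bh}: for $t\in[0,1]$,
\begin{gather}
d(x\#_ty,\;x'\#_ty')\le(1-t)\,d(x,x')+t\,d(y,y'),\label{eq:conv}\\
d(x,y')^2+d(x',y)^2-d(x,y)^2-d(x',y')^2\le2\,d(x,x')\,d(y,y').\label{eq:quad}
\end{gather}
The map $\Exp_x^{-1}$ is $1$-Lipschitz. If the curvature is at least $-1$, then $\Exp_x$ is $(\sinh r)/r$-Lipschitz on the ball of radius $r$, by Rauch's theorem \cite{petersen}.

\subsection{Convexity and contractions on manifolds}
A function is $1$-strongly convex if its restriction to every unit-speed geodesic is. For $t>0$, the proximal map of such a function $f_i$ is
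\[
P_i(x)=\arg\min_z\Big\{f_i(z)+\frac{d(x,z)^2}{2t}\Big\}.
\]
A $(1-\lambda)$-contraction is a map $S:\M\to\M$ with Lipschitz constant at most $1-\lambda$. Its residual $\res_S(x)=d(x,Sx)$ is $2$-Lipschitz, and its fixed point $p$ satisfies
\begin{equation}\label{eq:res}
d(x,p)\le\res_S(x)/\lambda .
\end{equation}

\section{Variable-Metric Proximal Sweeps}
We seek the minimizer $x^*$ of
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x)
\]
under the following assumptions.

\textbf{Assumption 1.} $\M$ is a Hadamard manifold of dimension $n\ge2$ with sectional curvature at least $-1$.

\textbf{Assumption 2.} We are given $x^0\in\M$ and numbers $G\ge D>0$. Each $f_i:\M\to\mathbb R$ is $1$-strongly convex, has a subgradient of norm at most $D$ at $x^0$, and is $G$-Lipschitz on $B(x^0,D)$. Its proximal maps can be evaluated exactly.

We set $\zeta=1+G$. The unit constants are a normalization: with curvature at least $c$ and strong convexity $\sigma$, rescaling gives $\zeta=1+G\sqrt{|c|}/\sigma$.

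The Karcher mean of points $a_1,\dots,a_N$ of diameter at most $D$ is the case $f_i=\frac12d(\cdot,a_i)^2$. Here we may take $x^0=a_1$ and $G=2D$, and $P_i(x)=x\#_{t/(1+t)}a_i$. In this case $\zeta$ is within a constant factor of the parameter $D\coth D$ used in \cite{roy,rsvrg}.

\subsection{The Algorithm}
For $0<\lambda\le1/2$, choose $t$ with $(1+t)^{-N}=1-\lambda$ and define the \emph{sweep}
\[
T_\lambda=P_N\circ\dots\circ P_1 .
\]
One evaluation of $T_\lambda$ is one pass over the data. Algorithm~\ref{alg:main} approximates the fixed points of $T_\lambda$ for decreasing $\lambda$.

The obstacle to using a Euclidean solver is that normal coordinates on a ball of radius $r$ distort distances by a factor $1+O(r^2)$, which can destroy a weak contraction. We therefore pull the map toward the current iterate by a fraction $\theta\ge r^2$. This restores the contraction in coordinates, but limits the step to the residual divided by $\theta$. A second, weaker pull toward a fixed anchor keeps the residual small. Balancing $\theta\approx r^2$ against $r\approx\res/\theta$ produces the exponent $2/3$.

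\begin{algorithm}[ht]
\caption{Variable-metric proximal sweeps}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $D$, $G$ and $\varepsilon\in(0,1)$. Set $x=x^0$.
\FOR{$\rho=D,D/2,D/4,\dots$, as long as $\rho>\varepsilon D$}
\STATE Set $\lambda=\rho^2/(64G^2)$, $T=T_\lambda$, $R=2\rho$, $\bar x=x$;
\FOR{$\mu=1/2,1/4,\dots$, ending with the first $\mu\le\lambda/24$}
\STATE Set $S(z)=T(z)\#_\mu\bar x$ and $\theta=\max\{\mu,(4\mu R)^{2/3}\}$;
\IF{$\theta\ge1/2$}
\STATE Repeat $\lceil3/\mu\rceil$ times: $x\leftarrow S(x)$;
\ELSE
\STATE Repeat $\lceil9\theta/\mu\rceil$ times: $x\leftarrow\textsc{Local}\big(S(\cdot)\#_\theta x,\;x,\;\theta,\;4\mu R/\theta,\;\mu/100\big)$;
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

The routine $\textsc{Local}(V,x,\theta,r,\delta)$ works in an orthonormal basis of $T_x\M$. It starts from $v=0$ and $H=r^2I$, and repeats the following two steps.
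\begin{enumerate}
\item If $\|v\|>r$, set $w=v$. Otherwise set $w=v-\Exp_x^{-1}V(\Exp_xv)$, and return $\Exp_xv$ if $\|w\|\le\theta\delta r/4$.
\item Update
\[
v\leftarrow v-\frac{Hw}{(n+1)\sqrt{w^\top Hw}},\qquad
H\leftarrow\frac{n^2}{n^2-1}\Big(H-\frac2{n+1}\,\frac{Hww^\top H}{w^\top Hw}\Big).
\]
\end{enumerate}
The matrix $H$ plays the role of the inverse Hessian estimate in \cite{roy}, but its rank-one update is that of the ellipsoid method.

Several ingredients are classical. The sweep is the cyclic proximal method \cite{bacak,limpalfia}. The two pulls are the proximal point iteration \cite{rock} and Browder's regularization \cite{browder}. Ellipsoid methods for Euclidean contractions appear in \cite{hks}. Restricting to small balls to control curvature is an idea from \cite{mrp}, and it is combined with the ellipsoid method for constant curvature in \cite{cmb}.

\subsection{Analysis of convergence}
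We state the steps of the analysis here. The proofs are in \S\ref{app:up}.

\subsubsection{Bounds for contractions}
The first three lemmas use only Assumption 1.

\begin{lemma}\label{lem:local}
Let $V$ be a $(1-\theta)$-contraction with $0<\theta\le1/2$. Suppose that $r>0$, $r^2\le\theta$, $\res_V(x)\le\theta r$ and $0<\delta<1$. Then \textsc{Local} returns a point within $\delta r$ of the fixed point of $V$ after $O(n^2\log(1/(\theta\delta)))$ iterations.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Let $S$ be a $(1-\mu)$-contraction with $0<\mu\le1/2$, let $\res_S(x)\le4\mu R$, and let $\theta$ be as in Step 5. Then Steps 6--10 produce a point with $\res_S\le\mu R/2$, using $O\big(n^2(1+(R^2/\mu)^{1/3})\log(1/\mu)\big)$ evaluations of $S$.
\end{lemma}

\begin{lemma}\label{lem:fixed}
Let $T$ be any $(1-\lambda)$-contraction with $0<\lambda\le1/2$, whose fixed point $p$ lies in $B(\bar x,R)$. Started at $x=\bar x$, Steps 4--11 produce a point within $R/8$ of $p$. The number of evaluations of $T$ is
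\[
O\Big(n^2\big((R^2/\lambda)^{1/3}+\log(1/\lambda)\big)\log(1/\lambda)\Big).
\]
\end{lemma}

\subsubsection{Convergence result for strongly convex sums}

\begin{lemma}\label{lem:sweep}
Under Assumption 2, on any Hadamard manifold, $T_\lambda$ is a $(1-\lambda)$-contraction whose fixed point is within $2G\sqrt\lambda$ of $x^*$.
\end{lemma}

Thus accuracy $\rho$ calls for $\lambda\asymp\rho^2/G^2$. The ratio $R^2/\lambda$ in Lemma~\ref{lem:fixed} is then of order $G^2$ at every scale.

\begin{proposition}\label{prop:up}
Let Assumptions 1 and 2 hold, let $0<\varepsilon<1$, and put $L=\log(2G/(\varepsilon D))$. Algorithm~\ref{alg:main} returns $x$ with $d(x,x^*)\le\varepsilon D$ after
\[
O\big(n^2(\zeta^{2/3}+L)L^2\big)
\]
passes. The implied constant is absolute.
\end{proposition}

\section{Karcher Mean Computation}

\subsection{A matching lower bound}\label{sec:model}
If the manifold and the data are given explicitly, they determine the mean and there is nothing to query. We therefore treat the metric as a black box on a known smooth manifold.

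A \emph{geodesic algorithm} holds a list of points, which initially consists of the data. In each \emph{round} it makes finitely many queries $(x,v)$, where $x$ is a held point and $v\in T_x\M$ is arbitrary, and the points $\Exp_xv$ are added to the list. At the start and after each round, it is told the segment between every two held points and the germ of the metric along that segment. It may use randomness and unlimited exact computation. Its output must be a held point.

The germs determine inverse exponential maps, parallel transports, the curvature, and all derivatives of the $f_i$ at held points. The model therefore contains the gradient, momentum, variance-reduced, quasi-Newton and Newton methods, including that of \cite{roy}, when they start at a data point and move by exponential maps. It also contains Algorithm~\ref{alg:main}, at $N+O(1)$ queries per pass. Its restriction is that a new point cannot be named by its coordinates.

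\begin{proposition}\label{prop:low}
There are absolute constants $c,C>0$ such that the following holds for every sufficiently large integer $k$. There exist a number $D\le Ck^{3/2}\log k$, three points of $\mathbb R^4$, and a random smooth Hadamard metric on $\mathbb R^4$ with curvature in $[-1,0)$, under which the points have diameter at most $D$. For every geodesic algorithm with $k$ rounds and at most $k^{10}$ queries in total, the output is at distance at least $cD/\sqrt k$ from their Karcher mean with probability at least $0.99$.
\end{proposition}

The proof, in \S\ref{app:low}, has two parts. We first build a three-dimensional manifold in which $k$ rounds of joining points by segments stay far from the mean. (See \cite{glln} for background on convex hulls and means.) We then embed it as an unstable hypersurface and perturb the metric at random, so that extending a geodesic gains only $O(\log k)$ in distance per round. The use of exponential divergence follows \cite{hm}. Small bumps were used to defeat exact oracles in \cite{cb}, where they perturb the objective.

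\begin{corollary}\label{cor}
Fix $n\ge4$ and a positive multiple $N$ of $3$. Consider $N$ points of diameter at most $D$ under Assumption 1, with $\zeta=1+2D$ large and $\varepsilon$ small. Let $Q$ be the worst-case number of queries that a geodesic algorithm needs to get within $\varepsilon D$ of their mean with probability $2/3$. With $L=\log(4/\varepsilon)$,
\[
\Omega\Big(\min\big\{\varepsilon^{-2},(\zeta/\log\zeta)^{2/3}\big\}\Big)\le Q\le
O\Big(\min\big\{\varepsilon^{-2},(\zeta^{2/3}+L)L^2\big\}\Big).
\]
\end{corollary}

\subsection{Positive definite matrices}
The affine-invariant metric on $q\times q$ positive definite matrices satisfies Assumption 1. Scaling the inputs to determinant one changes their mean by a known scalar. If their condition numbers are at most $\kappa$, we may then take $D=2\sqrt q\log\kappa$. For fixed $q$, Proposition~\ref{prop:up} replaces the factor $\log\kappa$ in the bound for gradient descent by $(\log\kappa)^{2/3}$, at the price of extra factors $\log(1/\varepsilon)$. Proposition~\ref{prop:low} is a worst case over manifolds and gives no lower bound for this particular one.

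\section{Conclusion}
In fixed dimension, a variable metric applied to proximal sweeps reduces the cost of curvature from $\zeta$ to $\zeta^{2/3}$, and in dimension at least four no geodesic algorithm has a better exponent. Because of the factor $n^2$, the improvement concerns data whose spread is large compared with the dimension. Two questions remain open here: the best exponent for bounds independent of the dimension, and whether variance reduction can replace $N\zeta^{2/3}$ proximal steps by $N+\zeta^{2/3}$.

\section{Appendices}

\subsection{Analysis of convergence}\label{app:up}

\subsubsection{Bounds for contractions}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $z\in B(x,r)$ we have $d(Vz,x)\le(1-\theta)r+\theta r=r$. Hence $F=\Exp_x^{-1}\circ V\circ\Exp_x$ maps the Euclidean ball $B_r$ to itself. Its Lipschitz constant there is at most
\[
(1-\theta)\frac{\sinh r}{r}\le(1-\theta)(1+\theta/2)\le1-\theta/2 .
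\]
Let $v^*$ be its fixed point, so that $\Exp_xv^*$ is the fixed point of $V$. If the routine stops, then $\|v-v^*\|\le2\|w\|/\theta\le\delta r/2$. Since $\Exp_x$ is $2$-Lipschitz on $B_r$, the output has the stated accuracy.

The update is the standard ellipsoid update. The new ellipsoid contains the part of the old one on which $\langle w,v'-v\rangle\le0$, and the volume is multiplied by at most $e^{-1/(2n+2)}$.

We claim that every cut retains $Z=B_r\cap B(v^*,\theta\delta r/8)$. This is clear if $\|v\|>r$. Otherwise $\|v-w-v^*\|\le\|v-v^*\|$, which gives $\langle w,v-v^*\rangle\ge\|w\|^2/2$. As $\|w\|>\theta\delta r/4$, it follows that $\langle w,v-v'\rangle\ge0$ for $v'\in Z$. The set $Z$ contains a ball of radius $\theta\delta r/16$, and comparing volumes gives the iteration bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Write $e_0=4\mu R$, and note that $\theta/\mu=\max\{1,(16R^2/\mu)^{1/3}\}$. If $\theta\ge1/2$, Step 7 multiplies the residual by at most $e^{-3}<1/8$ and uses $O(\theta/\mu)$ evaluations.

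Now let $\theta<1/2$, and suppose that the current point has $\res_S(x)\le e_0$. By \eqref{eq:conv}, the map $V=S(\cdot)\#_\theta x$ has Lipschitz constant at most $(1-\theta)(1-\mu)\le1-\theta-\mu/2$. With $r=e_0/\theta$ we have
\[
\res_V(x)=(1-\theta)\res_S(x)\le\theta r,\qquad r^2=e_0^2/\theta^2\le\theta .
\]
So Lemma~\ref{lem:local} applies, and each call costs $O(n^2\log(1/\mu))$ evaluations.

The fixed point $z$ of $V$ lies at fraction $\theta$ of the segment from $Sz$ to $x$. Put $\gamma=\mu/(3\theta)$. By \eqref{eq:res} and $\mu\le\theta$,
\[
\res_S(z)=\frac{\theta}{1-\theta}\,d(x,z)\le\frac{\theta}{\theta+\mu/2}\,\res_S(x)\le(1-\gamma)\res_S(x).
\]
The returned point $x'$ is within $\mu r/100$ of $z$, so
\[
\res_S(x')\le(1-\gamma)\res_S(x)+0.06\,\gamma e_0 .
\]
The bound $\res_S\le e_0$ is therefore preserved. After $\lceil3/\gamma\rceil$ calls the residual is at most $(e^{-3}+0.06)e_0<e_0/8$.
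\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $S_\mu=T(\cdot)\#_\mu\bar x$, a $(1-\mu)$-contraction. We show that $\res_{S_\mu}(x)\le\mu R/2$ after the iteration with parameter $\mu$. For $\mu=1$ this holds at the starting point $\bar x$.

Assume it for $\mu$. The convex ball $B(p,R)$ contains $\bar x$ and is invariant under $T$. It is thus invariant under $S_\mu$ and contains its fixed point. By \eqref{eq:res}, $d(x,p)\le3R/2$, and so
\begin{equation}\label{eq:anchor}
d(Tx,\bar x)\le5R/2 .
\end{equation}
The points $S_\mu x$ and $S_{\mu/2}x$ both lie on the segment from $Tx$ to $\bar x$. Hence
\[
\res_{S_{\mu/2}}(x)\le\frac{\mu R}2+\frac\mu2\cdot\frac{5R}2\le4\cdot\frac\mu2\,R,
\]
and Lemma~\ref{lem:reduce} completes the induction.

At the end, \eqref{eq:anchor} gives $\res_T(x)\le3\mu R\le\lambda R/8$, so $d(x,p)\le R/8$. The cost follows by summing the bound of Lemma~\ref{lem:reduce} over dyadic $\mu\ge\lambda/48$.
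\end{proof}

\subsubsection{Convergence result for strongly convex sums}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $y=P_i(x)$. The proximal objective is $(1+1/t)$-strongly convex, so for all $z$,
\begin{equation}\label{eq:prox}
2t\big(f_i(y)-f_i(z)\big)+d(x,y)^2+(1+t)\,d(y,z)^2\le d(x,z)^2 .
\end{equation}
Let $y'=P_i(x')$. Add \eqref{eq:prox} for $(x,y,y')$ and for $(x',y',y)$, and apply \eqref{eq:quad}. This gives $(1+t)\,d(y,y')\le d(x,x')$. Thus $T_\lambda$ is a $(1-\lambda)$-contraction.

Next take $x=z=x^0$ in \eqref{eq:prox}, and put $s=d(x^0,y)$. Since $f_i(x^0)-f_i(y)\le Ds-s^2/2$, we get $s\le tD/(1+t)$. It follows that each $P_i$ maps $B=B(x^0,D)$ to itself, and that the fixed point $p$ of $T_\lambda$ lies in $B$. For $x\in B$, taking $z=x$ in \eqref{eq:prox} gives $d(x,P_ix)\le tG$.

Let $p_0=p$ and $p_i=P_i(p_{i-1})$, so that $p_N=p$. Summing \eqref{eq:prox} around this cycle with $z=x^*$ gives $\sum_i(f_i(p_i)-f_i(x^*))\le0$. From $1+Nt\le(1-\lambda)^{-1}\le1+2\lambda$ we get $d(p_i,p)\le2\lambda G$. Therefore
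\[
\tfrac12d(p,x^*)^2\le f(p)-f(x^*)\le2\lambda G^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Strong convexity and the subgradient bound give $d(x^0,x^*)\le D$. Suppose that an outer iteration starts with $d(x,x^*)\le\rho$. By Lemma~\ref{lem:sweep}, the fixed point $p$ of $T_\lambda$ is within $\rho/4$ of $x^*$, and hence within $R=2\rho$ of $x$. By Lemma~\ref{lem:fixed}, the iteration ends within $\rho/4$ of $p$, and hence within $\rho/2$ of $x^*$.

There are $O(L)$ outer iterations. In each of them $R^2/\lambda=256G^2$ and $\log(1/\lambda)=O(L)$, which gives the stated count.
\end{proof}

\subsection{Proof of the lower bound}\label{app:low}
Below, $c,C>0$ are absolute constants that may change from line to line. For three data points, let $\Hull_0$ be the set of these points, and let $\Hull_{j+1}$ be the union of all segments with endpoints in $\Hull_j$. These sets are compact and increasing.

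We use the following facts about a warped product $dr^2+w(r)^2g_F$ on $\mathbb R\times F$, where $F$ is a Hadamard manifold and $w$ is smooth, positive and convex \cite{bo}. It is a Hadamard manifold. Each sectional curvature is a convex combination of $-w''/w$ and $(\kappa_F-w'^2)/w^2$, where $\kappa_F$ is a sectional curvature of $F$. The product of $\mathbb R$ with a geodesic of $F$ is totally geodesic, and segments project onto segments of $F$.

\subsubsection{A slowly growing hull}
In the upper half-plane $\mathbb H$, let $\Delta$ be the ideal triangle with vertices $0,1,\infty$. Define
\[
h_\infty=\log\operatorname{Im}z,\quad h_0=\log\frac{\operatorname{Im}z}{|z|^2},\quad
h_1=\log\frac{\operatorname{Im}z}{|z-1|^2},\quad\tau=\max\{h_0,h_1,h_\infty\}.
\]
The $h_i$ are $1$-Lipschitz and are permuted by the symmetries of $\Delta$. On $\Delta$, the minimum of $\tau$ is $-\beta$, where $\beta=\log(2/\sqrt3)\in(0.14,0.15)$. It is attained at the center $o=(1+i\sqrt3)/2$.

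\begin{lemma}\label{lem:tri}
Every segment in $\Delta$ has an arclength coordinate $s$ such that $\min\{|s-\tau|,|s+\tau|\}\le Ce^{-\tau}$ at all of its points.
\end{lemma}

\begin{proof}
If $z=a+ib\in\Delta$, then $0\le a\le|z|^2$. If moreover $\tau(z)=h_0(z)$, then $a/b\le e^{-\tau}$ and $h_\infty+\tau=-\log(1+a^2/b^2)$. The case $\tau=h_1$ is symmetric. So on all of $\Delta$,
\begin{equation}\label{eq:sign}
\min\{|h_\infty-\tau|,|h_\infty+\tau|\}\le e^{-2\tau}<2 .
\end{equation}
By symmetry, assume that the endpoints satisfy $\tau_1:=\tau(z_1)=h_\infty(z_1)\ge\tau(z_0)$. Moving vertically from $z_0$ and then horizontally shows that
\[
d(z_0,z_1)\le\tau_1-h_\infty(z_0)+e^{-\tau_1}.
\]
On the segment put $s(z)=\tau_1-d(z,z_1)$. The Lipschitz property of $h_\infty$, applied from $z_1$ and from $z_0$, gives
\begin{equation}\label{eq:arc}
0\le h_\infty-s\le e^{-\tau_1}.
\end{equation}
By \eqref{eq:sign} and \eqref{eq:arc} at $z_0$, we have $-\tau_1-C\le s\le\tau_1$ on the segment. The same two bounds then give $\tau\le\tau_1+C$ there. Hence $e^{-\tau_1}\le Ce^{-\tau}$, and the claim follows.
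\end{proof}

\begin{lemma}\label{lem:hull}
For every sufficiently small $\alpha>0$ there is a three-dimensional Hadamard manifold $X$ with curvature in $[-C\alpha^{-4},-1]$, and three points within distance $0.55$ of their mean $x^*$, such that $d(x^*,\Hull_j)\ge0.04\alpha$ for all $j\le c\alpha^{-2}$.
\end{lemma}

\begin{proof}
\emph{The manifold.} Rescale a fixed smooth, even, nonnegative bump to obtain $\psi$ supported in $[-\alpha/4,\alpha/4]$ with $\int\psi\cosh=1$. Put $w=\alpha\,(\sinh|\cdot|)*\psi$. Then $w=\alpha\sinh|r|$ for $|r|\ge\alpha/4$, and everywhere
\[
w''=w+2\alpha\psi,\qquad w\ge c\alpha^2,\qquad|w'|\le\alpha\cosh r .
\]
Both $w''/w$ and $(1+w'^2)/w^2$ therefore lie in $[1,C\alpha^{-4}]$. Let $X=\mathbb R\times\mathbb H$, with the metric $dr^2+w^2g_{\mathbb H}$.

Over a segment of $\mathbb H$ with arclength $s$, the region $r\ge\alpha/4$ has metric $dr^2+\sinh^2r\,d(\alpha s)^2$. This is the hyperbolic metric in polar coordinates, with angle $\alpha s$.

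\emph{The data and their mean.} Define $T$ by $\alpha T=\pi/2-\alpha$. Let $v_1,v_2,v_3$ be the images of $\frac12+ie^T$ under the rotations of $\Delta$. Then $\tau(v_i)=T$ and $d(o,v_i)=T+\beta$. Put $a_i=(r_a,v_i)$, where $\tanh r_a=1/2$, so that $r_a<0.55$. Let $x^*=(r^*,o)$, where
\[
\tanh r^*=\tfrac12\cos\big(\alpha(T+\beta)\big)=\tfrac12\sin\big((1-\beta)\alpha\big)\in[0.42\alpha,\,0.43\alpha].
\]
In the hyperbolic sector over $[o,v_i]$, this point is the foot of the perpendicular from $a_i$ to the ray over $o$. The perpendicular has length at most $r_a$ and stays in $r\ge r^*>\alpha/4$, so it is a segment of $X$. The three vectors $\Exp_{x^*}^{-1}a_i$ are thus orthogonal to $\partial_r$, and they differ by rotations through $2\pi/3$. They sum to zero, so $x^*$ is the mean.

\emph{The hulls.} Let $\Delta'=\Delta\cap B(o,T+\beta)$, a convex set containing the $v_i$. On $\Delta'$ we have $-\beta\le\tau\le T$, so $\omega:=\cos(\alpha\tau)\ge\sin\alpha$. Along a segment of $\Delta'$, Lemma~\ref{lem:tri} gives
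\begin{equation}\label{eq:cos}
|\cos(\alpha s)-\omega|\le C\alpha^2(1+|\tau|)e^{-\tau}\le C\alpha^2\omega .
\end{equation}
For the last step, note that $\omega\ge1/2$ if $\alpha\tau\le1$, and that $\omega\ge\alpha/2\ge1/(2\tau)$ otherwise.

Take two points over $\Delta'$ that satisfy $r>0$ and $\coth r\le A\omega$. The sector containing them has angle at most $2\alpha(T+\beta)<\pi$. On a nonradial hyperbolic geodesic, $\coth r$ is a linear combination of $\cos(\alpha s)$ and $\sin(\alpha s)$. Its intermediate values are therefore combinations of its two endpoint values with nonnegative coefficients. The function $\cos(\alpha s)$ obeys the same interpolation formula. By \eqref{eq:cos}, the hyperbolic segment between the two points satisfies
\[
\coth r\le(1+C\alpha^2)A\,\omega .
\]
For a radial segment this bound is immediate. Whenever the bound forces $r>\alpha/4$, the hyperbolic segment is also the segment of $X$.

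The data satisfy $\coth r=A_0\omega$ with $A_0=2/\sin\alpha$. For $j\le c\alpha^{-2}$ we have $(1+C\alpha^2)^j\le1/0.95$. By induction, all segments that make up $\Hull_j$ lie over $\Delta'$ and satisfy $\tanh r\ge0.475\sin\alpha>\alpha/4$. Their distance from $x^*$ is at least $r-r^*\ge\tanh r-\tanh r^*\ge0.04\alpha$.
\end{proof}

\subsubsection{A random metric that prevents extrapolation}
Put $\alpha=c_0/\sqrt k$, with $c_0$ small enough that Lemma~\ref{lem:hull} covers $j=k$. Set
\[
K=C_0k^{3/2}\log k,\qquad\eta=K^{-20},\qquad\ell=3\log(1/\eta).
\]
Fix $C_0$ large enough that, for all large $k$,
\begin{equation}\label{eq:budget}
6k\ell\le0.01\,\alpha K .
\end{equation}
Multiply all lengths in $X$ by $K$. Its curvature now lies in $[-1,-K^{-2}]$, all $\Hull_j$ lie in $B(x^*,0.55K)$, and $d(x^*,\Hull_k)\ge0.04\alpha K$.

On $\mathbb R\times X\cong\mathbb R^4$ take the metric $g=dy^2+\cosh^2y\;g_X$. Its curvature also lies in $[-1,-K^{-2}]$. We identify $X$ with the totally geodesic slice $y=0$, so $x^*$ is still the mean. The projection $\pi$ onto $X$ is $1$-Lipschitz.

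Let $\mathcal N$ be a maximal $1$-separated subset of $B(x^*,2K)\subset X$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. Let $(\xi_q)_{q\in\mathcal N}$ be independent and uniform on $[0,1]$, and define
\[
b_q=\chi(d(\cdot,q)),\qquad b=\sum_q\xi_qb_q,\qquad
\varphi(y,x)=\eta\,y\chi(y)\,b(x),\qquad g_\xi=e^{2\varphi}g .
\]
By volume comparison, any ball of radius $5$ contains at most $C$ points of $\mathcal N$. With Hessian comparison this gives $|\varphi|,\|\nabla\varphi\|,\|\nabla^2\varphi\|\le C\eta$. Distances and derivatives without a subscript refer to $g$ or $g_X$.

\begin{lemma}\label{lem:pert}
For large $k$ and every $\xi$:
\begin{enumerate}
\item[(a)] $g_\xi$ is a Hadamard metric with curvature in $[-2,0)$;
\item[(b)] the projection of the $g_\xi$-segment from $p$ to $p'$ lies within $1$ of the segment $[\pi p,\pi p']$ of $X$;
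\item[(c)] the mean of the data for $g_\xi$ is within $1$ of $x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conformal change preserves completeness and alters sectional curvatures by $O(\eta)$. Since $\eta\ll K^{-2}$, this proves (a).

The support of $\varphi$ has diameter $O(K)$. A segment of either metric has length $O(K)$ between its first and last visits to the support. Hence $|d_\xi-d|\le C\eta K$ everywhere.

A point $z$ on the $g_\xi$-segment therefore satisfies $d(p,z)+d(z,p')\le d(p,p')+C\eta K$. Let $m$ be the point of the $g$-segment nearest to $z$, and let $h=d(z,m)$. Comparison with constant curvature $-K^{-2}$ gives
\[
\cosh\frac{d(p,z)}K\ge\cosh\frac{d(p,m)}K\,\cosh\frac hK .
\]
Thus $d(p,z)\ge d(p,m)+K\log\cosh(h/K)$, and likewise for $p'$. Adding the two bounds gives $\log\cosh(h/K)\le C\eta$, so $h\le1$. Projecting proves (b).

Both means lie in $B(x^*,K)$, where the two objectives differ by at most $C\eta K^2$. Strong convexity gives (c).
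\end{proof}

\begin{lemma}\label{lem:escape}
Let $0\le j<k$ and $J_j=\{q\in\mathcal N:d(q,\Hull_{j+1})\le6j\ell+5\}$. Fix the values $(\xi_q)_{q\in J_j}$, a point $p$ with $d(\pi p,\Hull_{j+1})\le6j\ell$, and a direction at $p$. The conditional probability that the $g_\xi$-ray in this direction contains a point $p'$ with $d(\pi p',\Hull_{j+1})>6(j+1)\ell$ is at most $CK\eta\ell$.
\end{lemma}

\begin{proof}
Parametrize the complete geodesic by $g$-arclength as $\gamma(t)=(y(t),x(t))$, with $\gamma(0)=p$. Then
\begin{equation}\label{eq:geo}
\nabla_{\gamma'}\gamma'=\nabla\varphi-\langle\nabla\varphi,\gamma'\rangle\gamma' .
\end{equation}
Since $\nabla^2\sinh y=(\sinh y)\,g$, the function $Y(t)=\sinh y(t)$ satisfies
\begin{equation}\label{eq:ode}
Y''=Y+E,\qquad E=\cosh y\;\partial_y\varphi-Y'\langle\nabla\varphi,\gamma'\rangle,\qquad|E|\le C\eta .
\end{equation}

\emph{Step 1: if the curve $x$ has length at least $\ell$ both before and after some time, then $|Y|,|Y'|\le C\eta$ at that time.} For this step, translate that time to $0$. Write $Y=Ae^t+Be^{-t}+P$, where
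\[
P(t)=-\tfrac12\int_{\mathbb R}e^{-|t-s|}E(s)\,ds,\qquad|P|,|P'|\le C\eta .
\]
The speed of $x$ is at most $1/\cosh y\le2/(1+|Ae^t+Be^{-t}|)$. If $|A|>\eta$, then $|Ae^t+Be^{-t}|\ge\eta e^t/2$ outside an interval of length at most $1$. The length of $x$ after time $0$ is then at most $2\log(1/\eta)+6<\ell$. So $|A|\le\eta$, and symmetrically $|B|\le\eta$.

\emph{Step 2: unlikely events.} For $q\notin J_j$, let $t_q$ be the first time $t\ge0$ with $x(t)\in B(q,3)$, and let $\mathcal A_q$ be the event that this time exists. On $\mathcal A_q$, let $\sigma_q$ be the geodesic of $X$ with initial velocity $x'(t_q)$, and put $U_q=Y(t_q)+Y'(t_q)$. None of $\mathcal A_q$, $t_q$, $\sigma_q$, $U_q$ depends on $\xi_q$, because $b_q$ has no effect before time $t_q$.

Let $\mathcal B_q\subset\mathcal A_q$ be the event that
\begin{equation}\label{eq:bad}
\int_0^\ell e^{-s}b_q(\sigma_q(s))\,ds\ge e^{-7}
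\quad\text{and}\quad
\Big|U_q+\eta\int_0^\ell e^{-s}b(\sigma_q(s))\,ds\Big|\le C_1\eta^2\ell ,
\end{equation}
where $C_1$ is a large absolute constant. Given all other variables, the expression inside the absolute value is affine in $\xi_q$. When the first inequality holds, its slope is at least $e^{-7}\eta$. Hence $\Pr(\mathcal B_q)\le C\eta\ell\Pr(\mathcal A_q)$.

By Lemma~\ref{lem:pert}(b), every finite piece of $x$ is within $1$ of a segment. A segment passes within $4$ of at most $CK$ points of $\mathcal N$. So at most $CK$ of the events $\mathcal A_q$ occur, and $\Pr(\bigcup_q\mathcal B_q)\le CK\eta\ell$.

\emph{Step 3: if the ray reaches a point $p'$ as in the statement, then some $\mathcal B_q$ occurs.} Choose an earlier time $t_1>0$ with $d(x(t_1),\Hull_{j+1})=6j\ell+3\ell$. By \eqref{eq:budget}, $x(t_1)\in B(x^*,2K)$, so some $q\in\mathcal N$ is within $1$ of it. Then $q\notin J_j$, $t_q\le t_1$, and $d(x(t_q),x(t_1))\le4$.

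At each time in $[t_q,t_1+\ell]$, the curve $x$ has length at least $3\ell-4$ before it and at least $2\ell$ after it. By Step 1, $|y|,|y'|\le C\eta$ on this interval. As $\gamma$ is minimizing for $g_\xi$, we also get $t_1-t_q\le e^{C\eta}(4+C\eta)\le5$.

The $X$-component of the left side of \eqref{eq:geo} is $\nabla^X_{x'}x'+2y'\tanh(y)\,x'$. So on this interval $x$ has speed at most $1$ and acceleration at most $C\eta$. For $0\le s\le\ell$, the curve
\[
u\mapsto\Exp_{x(t_q+u)}\big((s-u)\,x'(t_q+u)\big),\qquad0\le u\le s,
\]
joins $\sigma_q(s)$ to $x(t_q+s)$ in $X$. By Rauch's theorem its speed is at most $C\eta\sinh(s-u)$. Therefore
\begin{equation}\label{eq:track}
d\big(x(t_q+s),\sigma_q(s)\big)\le C\eta e^s .
\end{equation}
In particular $b_q(\sigma_q(s))=1$ for $s\in[t_1-t_q,\,t_1-t_q+\frac12]$. This gives the first inequality in \eqref{eq:bad}.

By \eqref{eq:ode} and \eqref{eq:track}, and since $b$ is bounded and $C$-Lipschitz,
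\[
E(t_q+s)=\eta\,b(x(t_q+s))+O(\eta^2)=\eta\,b(\sigma_q(s))+O(\eta^2e^s).
\]
Finally, $(Y+Y')'=(Y+Y')+E$ gives
\[
U_q+\int_0^\ell e^{-s}E(t_q+s)\,ds=e^{-\ell}(Y+Y')(t_q+\ell)=O(\eta^4).
\]
The last two displays give the second inequality in \eqref{eq:bad}.
\end{proof}

\subsubsection{Completing the proofs}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Fix the internal randomness of the algorithm and run it on $g_\xi$. Let $\mathcal E_j$ be the event that every point $p$ held after round $j$ satisfies $d(\pi p,\Hull_j)\le6j\ell$. The event $\mathcal E_0$ always holds.

Suppose that $\mathcal E_j$ holds for $\xi$. By \eqref{eq:conv} and Lemma~\ref{lem:pert}(b), every segment between held points projects to within $6j\ell+1$ of $\Hull_{j+1}$. If $\xi'$ agrees with $\xi$ on $J_j$, the two metrics therefore agree near all these segments. Geodesics are unique, so the first $j$ rounds are identical for $\xi$ and $\xi'$. Thus $(\xi_q)_{q\in J_j}$ determines whether $\mathcal E_j$ holds and, if it does, determines the queries of round $j+1$.

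We may therefore apply Lemma~\ref{lem:escape} to each of these queries. Summing over all queries and rounds, $\mathcal E_k$ fails with probability at most $Ck^{10}K\eta\ell<0.01$.

On $\mathcal E_k$, the output is at $g$-distance at least $0.03\alpha K$ from $x^*$, by \eqref{eq:budget}. By Lemma~\ref{lem:pert}(c), it is at $g_\xi$-distance at least $0.02\alpha K$ from the true mean.

Finally, replace $g_\xi$ by $2g_\xi$, which changes neither the geodesics nor the mean. The curvature now lies in $[-1,0)$, the data have diameter at most $D=2K$, and the error is at least $0.01c_0D/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
One upper bound is Proposition~\ref{prop:up}. For the other, replace Steps 4--11 by $\lceil3/\lambda\rceil$ applications of $T_\lambda$. The proof of Proposition~\ref{prop:up} still gives the required accuracy, and the total number of passes is $O(\varepsilon^{-2})$. This recovers the rate of \cite{limpalfia}.

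For the lower bound, apply Proposition~\ref{prop:low} with
\[
k=\big\lfloor c\min\{\varepsilon^{-2},(\zeta/\log\zeta)^{2/3}\}\big\rfloor
\]
and $c$ small. The diameter bound of that instance is at most the given $D$. Enlarge all lengths until the two are equal. This keeps the curvature above $-1$ and makes the error larger than $\varepsilon D$. Then repeat each data point $N/3$ times and take the product with $\mathbb R^{n-4}$. Queries on the product can be simulated on the four-dimensional factor, so the bound is unchanged.
\end{proof}

\end{document}
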